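# On the efficiency of pairwise differences in linear dyadic models with missing dyads

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fixed effects of a linear dyadic regression can be removed with dummies or by pairwise differences within quadruples of agents. We determine how much precision the second method gives up. If every sender and every receiver misses at most a share $\varepsilon\le 1/3$ of its dyads, the worst-case relative efficiency over all patterns and regressors is exactly $1-\varepsilon^2/(1-2\varepsilon)^2$. At one third, differencing can remove all the information about the slope. Random gaps are much less harmful. If each dyad among $N$ agents is observed with probability $p$, and $\mu=N^2p^3$, the efficiency for a given regressor is asymptotically $\mu/(\mu+4)$. We also find the limit of the worst-case efficiency when $\mu/\log N\to c$. It is positive if and only if $c>4/3$, and equals one if and only if $c=\infty$.

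## 1. Introduction

Regressions for trade, migration and other bilateral flows usually include an effect for the sender and an effect for the receiver. One way to remove both is to compare two senders across two receivers. Such comparisons, called tetrads, underlie the non-linear estimators of Charbonneau (2017), Graham (2017) and Jochmans (2017, 2018). Szini (2023) studies the linear case, in which the pairwise differences (PD) estimator is least squares on all tetrads, and derives its asymptotic variance from Hájek projections.

In the linear model the two-way fixed effects (FE) estimator is also available, and it is the best linear unbiased estimator. In a balanced rectangular panel the two coincide. A dyadic dataset is never such a panel, because self links are absent. Many other dyads are typically missing as well, for instance the zero flows dropped from a log-linear gravity equation. One missing dyad destroys every tetrad that contains it. We ask what this costs.

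Our first answer holds in finite samples and for arbitrary patterns. An identity writes the PD criterion as a diagonal form plus three sums of squares. It yields the exact worst-case efficiency as a function of the share of missing dyads (Theorem 2). It also shows that the design of Szini (2023), where only the diagonal is missing, is extremal: no pattern with the same missing share gives the criterion less curvature (Theorem 1).

Our second answer concerns dyads missing at random. We obtain the efficiency for a given regressor, together with the bias of the projection-based variance formula (Theorem 3). We then obtain the worst-case efficiency, by showing that the extreme eigenvalues of the criterion are set by the dyads that belong to the fewest and to the most tetrads (Theorem 4).

Several papers are close to ours. Wansbeek and Kapteyn (1989) give the within transformation for incomplete panels. Ishimaru (2021) studies numerical equivalences between FE and differenced regressions. Jochmans and Weidner (2019) relate the precision of estimated fixed effects to the Laplacian of the observation graph. Chen, Xi and Yu (2024) show that least squares can recover an entry of an additive matrix when difference-in-differences cannot. Halkiewicz (2026) identifies the within variation with the cycle space of the graph, and measures the efficiency of tests built from disjoint cycles by a ratio computed from the design. To our knowledge, the efficiency of the estimator that uses all tetrads has not been determined before.

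In combinatorics, Dubroff and Kahn (2024) show that the four-cycles of the Erdős–Rényi graph span its even cycle space modulo two once an edge lies in slightly more than $\frac43\log N$ of them on average. The constant $4/3$ in Theorem 4 is the bipartite counterpart of theirs. A spanning statement concerns identification only, whereas efficiency requires the eigenvalues. Our identity is in the spirit of the bounds of Aharoni, Berger and Meshulam (2005) for clique complexes, and our count of walks follows the method of Füredi and Komlós (1981).

Section 2 sets out the model and Section 3 the two estimators. Section 4 treats arbitrary patterns, Section 5 treats random patterns, and Section 6 concludes. Appendix A works through an example and Appendix B contains the proofs.

**Notation**

An array indexed by the observed dyads is treated as a vector. When it multiplies an $N\times N$ matrix, it is treated as an $N\times N$ matrix with zeros in the missing positions. We write $J$ for the matrix of ones, $\iota_e$ for the unit vector of the dyad $e$, $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. Sums over $i,j,k,l$ are unrestricted. "With high probability" means with probability tending to one as $N\to\infty$.

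## 2. A linear model with missing dyads

There are $N$ agents. Let $D_{ij}=1$ if the directed dyad $(i,j)$ is observed and $D_{ij}=0$ otherwise, with $D_{ii}=0$. For the $n=\sum_{i,j}D_{ij}$ observed dyads,
$$Y_{ij}=\beta X_{ij}+\theta_i+\xi_j+U_{ij}.$$

**Assumption 2.1.** Conditional on $X$, $D$ and the fixed effects, the errors have mean zero and variance $\sigma_u^2>0$, and are uncorrelated.

The pattern may therefore depend on the regressor and on the fixed effects in any way. Let $M=J-D$ indicate the missing dyads, and let $m_{i\cdot}$ and $m_{\cdot j}$ be its row and column sums. The *missing share* is
$$\varepsilon(D)=\frac1N\max_{i,j}\{m_{i\cdot},\,m_{\cdot j}\}.$$
Self links count as missing, so the complete network has $\varepsilon(D)=1/N$.

## 3. Two estimators and their relative efficiency

A *tetrad* is a set $\tau=\{i,l\}\times\{j,k\}$ of four observed dyads. Its pairwise difference is
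$$\tilde Y_{ijkl}=(Y_{ij}-Y_{ik})-(Y_{lj}-Y_{lk})=v_\tau'Y,$$
which defines $v_\tau\in\mathbb R^n$ up to sign. Put $L=\sum_\tau v_\tau v_\tau'$. The diagonal entry $t_e=L_{ee}$ is the number of tetrads that contain $e$.

Let $\mathcal Z\subset\mathbb R^n$ be the space of arrays with zero row and column sums, and let $P$ be the orthogonal projection on it. We consider only patterns with $\mathcal Z\ne\{0\}$. Each $v_\tau$ lies in $\mathcal Z$, so $L=PLP$. The estimators are
$$\hat\beta_{PD}=\frac{X'LY}{X'LX},\qquad \hat\beta_{FE}=\frac{X'PY}{X'PX}.$$
Both are conditionally unbiased whenever they are defined.

**Definition 1.** For $PX\neq0$, the relative efficiency is the ratio of conditional variances
$$\operatorname{eff}(X,D)=\frac{\operatorname{Var}(\hat\beta_{FE})}{\operatorname{Var}(\hat\beta_{PD})}=\frac{(X'LX)^2}{(X'L^2X)(X'PX)},$$
set to zero if $LX=0$. Its infimum over $X$ is denoted $\operatorname{eff}(D)$.

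Let $\lambda_-$ and $\lambda_+$ be the smallest and largest eigenvalues of $L$ on $\mathcal Z$. The classical Kantorovich inequality reduces the worst case to these two numbers.

**Lemma 1.** *If $\lambda_-=0$ then $\operatorname{eff}(D)=0$. Otherwise*
$$\operatorname{eff}(D)=\frac{4\lambda_-\lambda_+}{(\lambda_-+\lambda_+)^2},$$
*and with several regressors $\operatorname{Var}(\hat\beta_{PD})\preceq\operatorname{Var}(\hat\beta_{FE})/\operatorname{eff}(D)$.*

*Proof.* See Appendix B.1.

## 4. Efficiency under arbitrary patterns

### 4.1 Rewriting the sum over tetrads

**Lemma 2.** *For every pattern and every $Z\in\mathcal Z$,*
$$Z'LZ=\sum_{i,j}\big(n-Nm_{i\cdot}-Nm_{\cdot j}\big)Z_{ij}^2+S_1+S_2+S_3,\tag{1}$$
*where*
$$S_1=\tfrac12\sum_{i,j,k,l}M_{ik}M_{lk}(Z_{ij}-Z_{lj})^2,\qquad S_2=\tfrac12\sum_{i,j,k,l}M_{lj}M_{lk}(Z_{ij}-Z_{ik})^2,$$
$$S_3=\tfrac12\sum_{i,j,k,l}D_{ij}D_{lk}M_{ik}M_{lj}(Z_{ij}+Z_{lk})^2.$$
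*Moreover, $Z'LZ\le n\|Z\|^2$.*

*Proof.* See Appendix B.2.

### 4.2 The complete network

**Proposition 1.** *Suppose that $N\ge4$ and only the self links are missing. Put $\kappa=N^2-3N+1$ and $\ddot X=PX$. Then*
$$\hat\beta_{PD}=\frac{\sum_{i\ne j}(\kappa\ddot X_{ij}+\ddot X_{ji})Y_{ij}}{\sum_{i\ne j}(\kappa\ddot X_{ij}+\ddot X_{ji})X_{ij}},\qquad \operatorname{eff}(D)=1-\kappa^{-2}.$$

*Proof.* See Appendix B.3.

The estimator of Szini (2023) thus differs from FE, but the loss is below $0.02\%$ already at $N=10$. It can also be computed in $O(N^2)$ operations.

### 4.3 The exact worst case

**Theorem 1.** *For every pattern, with $\varepsilon=\varepsilon(D)$,*
$$(1-3\varepsilon)N^2\le n-2\varepsilon N^2\le\lambda_-\le\lambda_+\le n.$$
*The equality $\lambda_-=(1-3\varepsilon)N^2$ holds if and only if both of the following are true:*

*(i) every row and every column has exactly $\varepsilon N$ missing dyads;*

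*(ii) the agents can be divided into three non-empty blocs so that every missing dyad lies within a bloc.*

*Proof.* See Appendix B.4.

The complete network satisfies both conditions.

**Theorem 2.** *For $0<\varepsilon\le1/3$, the infimum of $\operatorname{eff}(D)$ over all $N$ and all patterns with $\varepsilon(D)\le\varepsilon$ equals*
$$1-\Big(\frac{\varepsilon}{1-2\varepsilon}\Big)^2 .$$
*For $\varepsilon\ge1/3$ the infimum is zero, and it is attained.*

*Proof.* See Appendix B.5.

| Missing share | 0.05 | 0.10 | 0.20 | 0.25 | 0.30 | 1/3 |
|---|---|---|---|---|---|---|
| Guaranteed efficiency | 0.997 | 0.984 | 0.889 | 0.750 | 0.438 | 0 |

The loss is of second order in the missing share, although tetrads are lost at first order. The location of the threshold has a simple explanation: below one third, any three senders have a receiver in common.

## 5. Asymptotic efficiency under random patterns

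**Assumption 5.1.** The $D_{ij}$, $i\ne j$, are independent Bernoulli variables with parameter $p=p_N$, and $\mu=N^2p^3$ is bounded away from zero.

An observed dyad then belongs to about $\mu$ tetrads on average.

### 5.1 Efficiency for a given regressor

We use the covariate model of Szini (2023). Write
$$\check X_{ij}=X_{ij}-\mathbb E[X_{ij}\mid A_i]-\mathbb E[X_{ij}\mid B_j]+\mathbb E[X_{ij}].$$

**Assumption 5.2.** $X_{ij}=\varphi(A_i,B_j)$, where $(A_i)$ and $(B_j)$ are i.i.d. sequences, independent of each other and of $D$. The function $\varphi$ and the two laws do not depend on $N$. Also $\sigma_x^2=\mathbb E\check X_{ij}^2>0$ and $\mathbb EX_{ij}^4<\infty$.

Szini's first variance estimator is based on the Hájek projection on directed dyads. Evaluated at the true errors and rescaled, it estimates the variance of the score $X'LU$ by
$$\hat V=\sum_e\Big(\sum_{\tau\ni e}(v_\tau'X)(v_\tau'U)\Big)^2 .$$

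**Theorem 3.** *Under Assumptions 2.1, 5.1 and 5.2,*
$$\operatorname{eff}(X,D)=\frac{\mu}{\mu+4}+o_p(1),\qquad \frac{\mathbb E[\hat V\mid X,D]}{\operatorname{Var}(X'LU\mid X,D)}=\frac{\mu+16}{\mu+4}+o_p(1).$$

*Proof.* See Appendix B.7.

Differencing is therefore asymptotically costless if and only if $pN^{2/3}\to\infty$. At $\mu=4$ it doubles the variance, and $\hat V$ overstates the variance of the score by a factor of $2.5$ on average.

### 5.2 Efficiency for the worst regressor

Let $h(x)=x\log x-x+1$, with $h(0)=1$. For $0<c<\infty$ consider the equation
$$c\,h(x)=4/3.$$
Let $x_+$ be its root in $(1,\infty)$. Let $x_-$ be its root in $(0,1)$ if $c>4/3$, and zero otherwise. For $c=\infty$ put $x_-=x_+=1$.

The main step is that $L$ behaves on $\mathcal Z$ like its own diagonal.

**Lemma 3.** *Under Assumption 5.1, if $\mu/\log N\to c\in(0,\infty]$, then*
$$\sup_{Z\in\mathcal Z,\ \|Z\|=1}\Big|Z'LZ-\sum_et_eZ_e^2\Big|=o_p(\mu).$$

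*Proof.* See Appendix B.8.

**Lemma 4.** *Under the same conditions, $\min_et_e/\mu\xrightarrow{p}x_-$ and $\max_et_e/\mu\xrightarrow{p}x_+$, where $e$ ranges over the observed dyads. If $c<4/3$, then $\min_et_e=0$ with high probability.*

*Proof.* See Appendix B.9.

**Theorem 4.** *Under Assumptions 2.1 and 5.1, if $\mu/\log N\to c\in(0,\infty]$, then $\lambda_\pm/\mu\xrightarrow{p}x_\pm$ and*
$$\operatorname{eff}(D)\xrightarrow{p}\frac{4x_-x_+}{(x_-+x_+)^2}.$$
*If $c<4/3$, then with high probability there is a regressor for which FE is defined but every pairwise difference is zero.*

*Proof.* See Appendix B.10.

The limit is about $0.16$, $0.47$ and $0.76$ at $c=2$, $4$ and $10$. For these values tetrads identify every slope that FE identifies, and they lose nothing asymptotically for a regressor drawn independently of the pattern. They can still lose much for a regressor that is related to the pattern.

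## 6. Conclusion and Further Research

Pairwise differencing loses little as long as each agent misses a modest share of its dyads, whatever the reason for the gaps. Structured gaps can defeat it once a third of the dyads are missing. Random gaps matter only when the observed share falls to about $N^{-2/3}$.

Our efficiency statements are for the linear model with homoskedastic errors. The failures of identification extend to the conditional logit of Charbonneau (2017), whose criterion involves the covariates only through their pairwise differences. Efficiency bounds for that estimator would require a version of (1) with weighted tetrads, which we leave open.

## Appendix A. Application to three blocs

Divide the agents into three blocs of equal size, labelled modulo 3. Observe a dyad exactly when its agents are in different blocs, so that $\varepsilon(D)=1/3$. Let $X_{ij}=1$ for flows from bloc $g$ to bloc $g+1$, and $X_{ij}=0$ for flows in the other direction.

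If the two senders of a tetrad are in the same bloc, their values of $X$ agree. If they are in different blocs, both receivers are in the third bloc, and the receivers' values agree. Every pairwise difference is therefore zero, and $\operatorname{eff}(X,D)=0$.

On the other hand $(PX)_{ij}=X_{ij}-\frac12$. Hence $X'PX=N^2/6$, and FE has variance $6\sigma_u^2/N^2$.

## Appendix B. Proofs

### B.1 Proof of Lemma 1

If $\lambda_-=0$, take for $X$ a corresponding eigenvector. Otherwise let $X$ have one or more columns, normalized so that $X'PX=I$, and put $\Gamma=X'LX$. Since $(L-\lambda_-P)(\lambda_+P-L)\succeq0$,
$$\Gamma^{-1}X'L^2X\Gamma^{-1}\preceq(\lambda_-+\lambda_+)\Gamma^{-1}-\lambda_-\lambda_+\Gamma^{-2}\preceq\frac{(\lambda_-+\lambda_+)^2}{4\lambda_-\lambda_+}\,I .$$
The left side is $\operatorname{Var}(\hat\beta_{PD})/\sigma_u^2$. The bound is attained by the single regressor $\sqrt{\lambda_+}\,Z_-+\sqrt{\lambda_-}\,Z_+$, where $Z_\pm$ are unit eigenvectors for $\lambda_\pm$. If $\lambda_-=\lambda_+$, it is attained by every regressor. ∎

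### B.2 Proof of Lemma 2

Each tetrad has four orderings, and $\tilde Z_{ijkl}=0$ if $i=l$ or $j=k$. Hence
$$Z'LZ=\tfrac14\sum_{i,j,k,l} D_{ij}D_{ik}D_{lj}D_{lk}\tilde Z_{ijkl}^2 .$$
Expanding the square and using $D_{ij}Z_{ij}=Z_{ij}$ gives
$$Z'LZ=\sum_{i,j}Z_{ij}^2\sum_{k,l}D_{ik}D_{lj}D_{lk}+q(D),\tag{2}$$
where, for any $N\times N$ matrix $G$,
$$\begin{aligned}q(G)&=\operatorname{tr}(ZG'ZG')-\|ZG'\|_F^2-\|G'Z\|_F^2\\&=\sum_{i,j,k,l}Z_{ij}\big(Z_{lk}G_{ik}G_{lj}-Z_{ik}G_{lj}G_{lk}-Z_{lj}G_{ik}G_{lk}\big).\end{aligned}\tag{3}$$
Because $ZJ=JZ=0$, adding a multiple of $J$ to $G$ leaves $q(G)$ unchanged. So $q(D)=q(-M)=q(M)$.

Expanding the three sums of squares gives
$$S_1+S_2+S_3=\sum_{i,j}Z_{ij}^2\sum_{k,l}\big(M_{ik}M_{lk}+M_{lj}M_{lk}+D_{lk}M_{ik}M_{lj}\big)+q(M).$$
Subtract this from (2). Substituting $D_{ik}D_{lj}=(1-M_{ik})(1-M_{lj})$ and using $D_{lk}+M_{lk}=1$, we find
$$D_{ik}D_{lj}D_{lk}-M_{ik}M_{lk}-M_{lj}M_{lk}-D_{lk}M_{ik}M_{lj}=D_{lk}-M_{ik}-M_{lj}.$$
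The sum of the right side over $k,l$ is $n-Nm_{i\cdot}-Nm_{\cdot j}$, which proves (1).

For the upper bound put $R_{ijkl}=Z_{ij}D_{lk}+D_{ij}Z_{lk}$. When the four dyads are observed, $\tilde Z_{ijkl}=R_{ijkl}-R_{ikjl}$. The entries of $Z$ sum to zero, so $\sum R_{ijkl}^2=2n\|Z\|^2$. Also $\sum R_{ijkl}R_{ikjl}=2\|ZD'\|_F^2+2\|D'Z\|_F^2$. Therefore
$$Z'LZ\le\tfrac14\sum_{i,j,k,l}(R_{ijkl}-R_{ikjl})^2=n\|Z\|^2-\|ZD'\|_F^2-\|D'Z\|_F^2\le n\|Z\|^2.\qquad∎$$

### B.3 Proof of Proposition 1

With $M=I$ we have $S_1=S_2=0$ and $S_3=\frac12\sum_{i\neq j}(Z_{ij}+Z_{ji})^2$. The diagonal coefficient in (1) is $N(N-3)$. Thus
$$Z'LZ=\kappa\|Z\|^2+\sum_{i\ne j} Z_{ij}Z_{ji}.$$
Transposition is a self-adjoint map of $\mathcal Z$, so $(LZ)_{ij}=\kappa Z_{ij}+Z_{ji}$ on $\mathcal Z$. This gives the formula for $\hat\beta_{PD}$.

The eigenvalue is $\kappa+1$ on symmetric arrays and $\kappa-1$ on antisymmetric arrays. Both occur, since any $v_\tau$ has non-zero symmetric and antisymmetric parts. Lemma 1 gives the efficiency. ∎

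### B.4 Proof of Theorem 1

The inequalities follow from Lemma 2 and $n\ge(1-\varepsilon)N^2$. By (1), equality holds if and only if $n=(1-\varepsilon)N^2$ and some non-zero $Z\in\mathcal Z$ has $S_1=S_2=S_3=0$. The first requirement is (i). We show that the second is (ii).

Suppose that such a $Z$ exists, and let $M_{ik}=1$. Since $M_{kk}=1$ and $S_1=0$, rows $i$ and $k$ of $Z$ are equal. Since $M_{ii}=1$ and $S_2=0$, columns $i$ and $k$ are equal. Join two agents whenever a dyad between them is missing. Then $Z_{ij}$ depends only on the components of $i$ and $j$ in this graph, and it vanishes within components because $Z_{ii}=0$. With one or two components, zero row sums would force $Z=0$. So there are at least three components, and merging some of them gives (ii).

Conversely, take three blocs as in (ii), with sizes $w_g$. Let $Z_{ij}=-Z_{ji}=1/(w_gw_{g+1})$ for $i$ in bloc $g$ and $j$ in bloc $g+1$ modulo 3, and let $Z=0$ within blocs. Then $Z\in\mathcal Z$. Rows from the same bloc are equal, as are columns, so $S_1=S_2=0$. If $M_{ik}M_{lj}=1$, then $Z_{lk}=Z_{ji}=-Z_{ij}$, so $S_3=0$. ∎

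### B.5 Proof of Theorem 2

Appendix A settles $\varepsilon\ge1/3$. For $\varepsilon(D)\le\varepsilon<1/3$, Theorem 1 gives
$$\frac{\lambda_-}{\lambda_+}\ge1-\frac{2\varepsilon N^2}{n}\ge\frac{1-3\varepsilon}{1-\varepsilon}.\tag{4}$$
The function $r\mapsto4r/(1+r)^2$ increases on $[0,1]$. By Lemma 1,
$$\operatorname{eff}(D)\ge\frac{(1-\varepsilon)(1-3\varepsilon)}{(1-2\varepsilon)^2}=1-\Big(\frac{\varepsilon}{1-2\varepsilon}\Big)^2.$$

For sharpness take three blocs of size $w$ and four further agents, called hubs, so that $N=3w+4$. Let $d=\lfloor3\varepsilon w\rfloor$, with $w$ large. Label the agents of each bloc modulo $w$, and let a dyad $(i,j)$ within a bloc be missing when $j-i\in\{0,\dots,d-1\}$. Observe all other dyads except the self links of the hubs. Then $\varepsilon(D)\le\varepsilon$ and $n=N^2-3wd-4$.

Let $Z$ equal $1$ from bloc $g$ to bloc $g+1$, $-1$ in the other direction, and zero elsewhere. Treating each hub as a bloc of its own, the argument of B.4 shows that $S_1=S_2=S_3=0$. So (1) gives $\lambda_-\le n-2Nd$. Applying (1) to $v_\tau$, for a tetrad $\tau$ among the hubs, gives $\lambda_+\ge n-2N$.

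As $w\to\infty$, we have $n/N^2\to1-\varepsilon$ and $d/N\to\varepsilon$. Hence $\lambda_-/\lambda_+$ tends to the right side of (4). ∎

### B.6 Preliminaries on random patterns

From now on we view dyads as edges of a bipartite graph on $N$ senders and $N$ receivers. Tetrads are its four-cycles.

We use Chernoff's bounds (Janson, Łuczak and Ruciński, 2000, Theorem 2.1 and Corollary 2.4). For a binomial variable $T$ with mean $\nu$, they state that $\mathbb P(T\ge x\nu)\le e^{-\nu h(x)}$ for $x\ge1$, that $\mathbb P(T\le x\nu)\le e^{-\nu h(x)}$ for $0\le x\le1$, and that $\mathbb P(T\ge y)\le e^{-y}$ for $y\ge7\nu$.

Under Assumption 5.1, $Np$ is at least of order $N^{1/3}$. Call a row or column sum of $D$ *typical* if it lies within a factor $1\pm N^{-1/10}$ of $Np$. The event $\mathcal G$ that all $2N$ sums are typical has high probability.

For an observed dyad $e=(i,j)$,
$$t_e=\sum_{(l,k)\in\mathcal R_e}D_{lk},\qquad \mathcal R_e=\{(l,k):D_{lj}=D_{ik}=1,\ l\ne i,\ k\ne j,\ l\ne k\}.\tag{5}$$
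Condition on row $i$ and column $j$, and suppose that their sums are typical. Then $t_e$ is binomial with mean $(1+o(1))\mu$. A union bound shows that $t_{\max}:=\max_et_e\le8\mu+3\log N$ with high probability.

### B.7 Proof of Theorem 3

Put $L_e=\sum_{\tau\ni e}v_\tau v_\tau'$ and $\Omega=\sum_eL_e^2$. Then
$$\mathbb E[\hat V\mid X,D]=\sigma_u^2X'\Omega X,\qquad\operatorname{Var}(X'LU\mid X,D)=\sigma_u^2X'L^2X.$$
We evaluate $X'GX$ for $G\in\{P,L,L^2,\Omega\}$.

*Traces.* Let $C_r$ count the ordered pairs of tetrads that share exactly $r$ dyads, so that $C_4$ is the number of tetrads. Since $|v_\tau'v_{\rho}|=|\tau\cap\rho|$,
$$\operatorname{tr}L=4C_4,\qquad\operatorname{tr}L^2=16C_4+4C_2+C_1,\qquad\operatorname{tr}\Omega=64C_4+8C_2+C_1 .$$
We have $\mathbb EC_4\sim N^2p\mu/4$ and $\mathbb EC_1\sim N^2p\mu^2$, while $\mathbb EC_2=O(N^5p^6)=o(N^2p\mu^2)$.

Two of the configurations counted by $C_4$, or by $C_1$, are independent unless they share an edge. Those that overlap in a graph with $a$ vertices and $b\geq1$ edges contribute $O(N^{-a}p^{-b})$ to the ratio of the variance to the squared mean. Every such graph has $b\le\frac32a-2$, so this ratio is $O(N^{-4/3})$. Also $n-2N\le\operatorname{tr}P\le n$. Thus, up to factors $1+o_p(1)$,
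$$\big(\operatorname{tr}P,\ \operatorname{tr}L,\ \operatorname{tr}L^2,\ \operatorname{tr}\Omega\big)=N^2p\,\big(1,\ \mu,\ \mu^2+4\mu,\ \mu^2+16\mu\big).\tag{6}$$

*Quadratic forms.* Each $G$ annihilates additive arrays, so $X'GX=\check X'G\check X$. A product of entries of $\check X$ has mean zero if some sender or some receiver occurs in it exactly once. Hence $\mathbb E[X'GX\mid D]=\sigma_x^2\operatorname{tr}G$.

For the same reason, $\operatorname{Cov}(\check X_e\check X_f,\check X_{e'}\check X_{f'})$ vanishes unless the four dyads are equal in pairs or form a tetrad. It also vanishes if $e=f$ and $e'=f'$ are disjoint edges. On $\mathcal G$, each pair $(e,f)$ therefore has non-zero covariance with $O(Np)$ pairs $(e',f')$. The covariances are bounded by $\mathbb E\check X_{ij}^4$, so
$$\operatorname{Var}(X'GX\mid D)=O(Np)\,\|G\|_F^2\le O(Np)\,\|G\|\operatorname{tr}G .$$

By Cauchy–Schwarz, $\|L\|\le4t_{\max}$ and $\|L_e\|\le4t_{\max}$. Since $\sum_eL_e=4L$, also $\|\Omega\|\le64t_{\max}^2$. With (6) and B.6, this gives $Np\|G\|/\operatorname{tr}G=O_p(\log^2N/N)$ in all four cases. Chebyshev's inequality yields $X'GX=(1+o_p(1))\sigma_x^2\operatorname{tr}G$, and both claims follow from (6). ∎

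### B.8 Proof of Lemma 3

*Step 1: centering.* Let $W=D-p(J-I)$. Its diagonal is zero, and its other entries are independent with mean zero. Take $Z\in\mathcal Z$ with $\|Z\|=1$. On $\mathcal G$ we have $\|W\|\le3Np$, so the first line of (3) gives
$$q(D)=q(W-pI)=q(W)+O(Np^2).$$

Insert this in (2), and consider the terms with $l=i$ or $k=j$. In the first sum of (2) such a term equals $Z_{ij}^2D_{lk}$. In $q(W)$ it equals $-Z_{ij}^2W_{lk}^2$. Since $|D_{lk}-W_{lk}^2|\le2pD_{lk}+p^2$, these terms total $O(Np^2)$ on $\mathcal G$. The remaining terms give, uniformly in $Z$,
$$Z'LZ=\sum_et_eZ_e^2+Z'KZ+O(Np^2).$$
Here $K$ is the symmetric matrix indexed by all off-diagonal dyads, with $K_{ee}=0$ and
$$K_{ef}=\pm D_eD_f\sum_{\tau\supset\{e,f\}}\ \prod_{g\in\tau\setminus\{e,f\}}W_g .$$
The sum runs over all four-cycles of off-diagonal dyads, whether observed or not. The sign is negative exactly when $e$ and $f$ share a vertex. Since $Np^2=\mu/(Np)=o(\mu)$, it suffices to show that $\|K\|=o_p(\mu)$.

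*Step 2: walks.* Let $\ell$ be an even integer in $[\log N,2\log N]$. Then $\operatorname{tr}K^\ell$ is a sum over closed walks $e_0,\tau_1,e_1,\dots,\tau_\ell,e_\ell=e_0$, in which $e_{s-1}$ and $e_s$ are distinct edges of $\tau_s$. Call the other two edges of $\tau_s$ the *sides* of step $s$. Let $\mathcal H_s$ be the union of $e_0,\tau_1,\dots,\tau_s$.

If a side of some step lies in the four-cycle of no other step, the walk contributes zero in expectation. Otherwise it contributes at most $p^{|\mathcal H_\ell|}$ in absolute value, where $|\mathcal H_\ell|$ is the number of edges. This holds because $\mathbb E|D_gW_g^r|\le p$ for $r\geq0$ and $\mathbb E|W_g|^r\le p$ for $r\ge2$.

A step chooses a sender, a receiver and one of three edges. Give each choice the weight $p^r$, where $r$ is the number of edges it adds to $\mathcal H_{s-1}$. That graph has at most $\ell$ senders and $\ell$ receivers. We distinguish three types of step.

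- A *fresh* step adds two vertices, and hence three edges. The total weight of such choices is at most $3N^2p^3=3\mu$.
- An *old* step adds no edge. The total weight is at most $3\ell^2$.
- Any other step is *irregular*. It adds one vertex and at least two edges, or no vertex and at least one edge. The total weight is at most $\eta=6N\ell p^2+3\ell^2p$.

Consider a contributing walk with $a$ fresh steps. Their $2a$ sides are distinct, and each must occur again in a later four-cycle. At its first recurrence, in step $s$ say, the side is one of the three edges of $\tau_s\setminus\{e_{s-1}\}$, so step $s$ is not fresh. Hence $2a\le3(\ell-a)$, that is,
$$a\le3\ell/5.\tag{7}$$

*Step 3: the case $\mu\ge\log^3N$.* Here $\zeta=\eta+3\ell^2=o(\mu)$. Summing over $e_0$ and over the positions of the fresh steps, and using (7),
$$\mathbb E\operatorname{tr}K^\ell\le N^2\big(2(3\mu)^{3/5}\zeta^{2/5}\big)^\ell.\tag{8}$$

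*Step 4: the case $\mu<\log^3N$.* Now $\eta=N^{-1/3+o(1)}$, and old steps must be counted more carefully. Fix a sequence of types with $a$ fresh and $b$ irregular steps. Each graph $\mathcal H_s$ has at most $4\ell$ edges, and it has two further properties.

First, it has at most $12\ell(1+b)$ four-cycles. A fresh step creates exactly one. An irregular step adds at most three edges, and a four-cycle through a given edge is determined by the opposite edge.

Second, two distinct edges lie together in at most $1+3b$ of its four-cycles. A vertex has degree two when it is added. A fresh step gives no new common neighbor to two existing vertices, and an irregular step gives them at most three. Two vertices therefore have at most $2+3b$ common neighbors. This proves the claim for adjacent edges, and disjoint edges lie together in at most one four-cycle.

Let $F_{ef}$ count the four-cycles of $\mathcal H_s$ that contain the distinct edges $e$ and $f$, and put $F_{ee}=0$. Each four-cycle contributes 12 to the sum of the entries of $F$. So $\|F\|_F^2\le144\ell(1+b)(1+3b)$, and
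$$\|F\|\le\gamma:=21(1+b)\sqrt\ell .$$

The graph does not change during a run of $r\geq1$ old steps. The number of such runs that start at $e$ is the sum of the entries of $F^r\iota_e$, which is at most $2\sqrt\ell\,\gamma^{r-1}\|F\iota_e\|$. After a fresh step, $e$ lies in exactly one four-cycle. Then $\|F\iota_e\|=\sqrt3$, and there are at most $\gamma^r$ runs. After an irregular step there are at most $2\sqrt\ell\,\gamma^r$ runs.

The first step is always fresh. The walks with the given sequence of types therefore have total weight at most
$$N^2(3\mu)^a(2\sqrt\ell\,\eta)^b\,\gamma^{\ell-a-b}.$$
For large $N$ we have $2\sqrt\ell\,\eta\le N^{-1/4}\le e^{-\ell/8}$. Also $(1+b)e^{-b/8}\le8$. The weight is thus at most $N^28^\ell(3\mu)^a(21\sqrt\ell)^{\ell-a}$. There are at most $3^\ell$ sequences of types. By (7) and $\mu\ge\sqrt\ell$,
$$\mathbb E\operatorname{tr}K^\ell\le N^2\big(504\,\mu^{3/5}\ell^{1/5}\big)^\ell.\tag{9}$$

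*Step 5: conclusion.* Since $\ell=O(\mu)$, both (8) and (9) have the form $N^2\omega^\ell$ with $\omega=o(\mu)$. By Markov's inequality, $\mathbb P(\|K\|>e^3\omega)\le N^2e^{-3\ell}\le1/N$. ∎

### B.9 Proof of Lemma 4

Fix $x\ge0$ with $x\ne1$. If $x>1$, call an observed dyad *extreme* when $t_e\ge x\mu$. If $x<1$, call it extreme when $t_e\le x\mu$. It suffices to show that, with high probability, there is no extreme dyad if $c\,h(x)>4/3$ and there is one if $c\,h(x)<4/3$.

*Non-existence.* By (5) and Chernoff's bounds, the expected number of extreme dyads with typical row and column sums is at most $N^2p\,e^{-(1+o(1))\mu h(x)}$. This tends to zero if $c=\infty$. If $c$ is finite, then $p=N^{-2/3+o(1)}$ and the bound is $N^{4/3-ch(x)+o(1)}$, which again tends to zero.

*Existence.* Now $c$ is finite. Let $\mathcal S$ be a set of $s=\lfloor N/\log^2N\rfloor$ agents. Reveal every $D_{ij}$ with $i\in\mathcal S$ or $j\in\mathcal S$. For an observed $e\in\mathcal S\times\mathcal S$, let $\mathcal R_e^\circ$ be the unrevealed part of $\mathcal R_e$.

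Discard $e$ if a revealed dyad of $\mathcal R_e$ is observed. Discard it also if $\mathcal R_e^\circ$ meets $\mathcal R_f^\circ$ for another observed $f\in\mathcal S\times\mathcal S$ in the same row or column. Each rule discards at most $s^2p\cdot2sNp^3=o(s^2p)$ dyads in expectation. Call the remaining observed dyads of $\mathcal S\times\mathcal S$ *candidates*.

The revealed variables have the following properties with high probability.

1. There are $(1+o(1))s^2p=N^{4/3+o(1)}$ candidates.
2. Uniformly over candidates, $p|\mathcal R_e^\circ|=(1+o(1))\mu$. This follows from Chernoff's bounds.
3. For distinct candidates, $|\mathcal R_e^\circ\cap\mathcal R_f^\circ|\le36$. Indeed, overlapping candidates lie in different rows and different columns, and the probability that some two vertices have seven common neighbors is at most $2N^2(Np^2)^7=o(1)$.
4. At most $N^{2+o(1)}$ pairs of candidates overlap, since the expected number is at most $s^4p^2(Np^2)^2$.

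Condition on such an outcome. For a candidate, $t_e$ is the number of observed dyads in $\mathcal R_e^\circ$. By Chernoff's bounds and Stirling's formula, it is extreme with probability $N^{-ch(x)+o(1)}$, uniformly over candidates.

Candidates that do not overlap are independent. If $e$ and $f$ overlap, the count on $\mathcal R_f^\circ\setminus\mathcal R_e^\circ$ is independent of $t_e$ and lies between $t_f-36$ and $t_f$. Both are therefore extreme with probability at most $N^{-2ch(x)+o(1)}$.

The number of extreme candidates thus has mean $E=N^{4/3-ch(x)+o(1)}\to\infty$. Its variance is at most $E+N^{2-2ch(x)+o(1)}=o(E^2)$. By Chebyshev's inequality, it is positive with high probability. ∎

### B.10 Proof of Theorem 4

We first show that $\min_eP_{ee}\xrightarrow{p}1$. For $e=(i,j)$, let $u_e\in\mathbb R^{2N}$ be the dummy of sender $i$ minus the dummy of receiver $j$. Let $\Lambda=\sum_eD_eu_eu_e'$ be the Laplacian of the observation graph, and let $\lambda_2(\Lambda)$ be its second smallest eigenvalue. Writing $\Lambda^+$ for the Moore–Penrose inverse,
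$$1-P_{ee}=u_e'\Lambda^+u_e\le2/\lambda_2(\Lambda).$$
The eigenvalues of $\mathbb E\Lambda$ are $0$, which is simple, and $p(N-2)$, $pN$ and $2p(N-1)$.

We apply the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4). It concerns independent centered symmetric $d\times d$ matrices $Q_e$ with $\|Q_e\|\le R$ and $\|\sum_e\mathbb EQ_e^2\|\le v$, and states that
$$\mathbb P\Big(\Big\|\sum_eQ_e\Big\|\ge y\Big)\le2d\exp\Big(-\frac{y^2}{2v+2Ry/3}\Big).$$
Take $Q_e=(D_e-p)u_eu_e'$, with $d=2N$, $R=2$ and $v=4Np$. This gives $\|\Lambda-\mathbb E\Lambda\|=o_p(Np)$. Hence $\lambda_2(\Lambda)=(1+o_p(1))Np$, and $\min_eP_{ee}\xrightarrow{p}1$.

The array $Z=P\iota_e$ lies in $\mathcal Z$, and it satisfies $Z'LZ=t_e$ and $\|Z\|^2=P_{ee}$. Together with Lemma 3, this gives
$$\min_et_e-o_p(\mu)\le\lambda_-\le\frac{\min_et_e}{\min_eP_{ee}},\qquad \max_et_e\le\lambda_+\le\max_et_e+o_p(\mu).$$
Lemma 4 now gives the limits of $\lambda_\pm/\mu$, and it gives $\lambda_-=0$ with high probability when $c<4/3$. The limit of $\operatorname{eff}(D)$ follows from Lemma 1. ∎
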